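\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\g}{\gamma}
\newcommand{\thb}{\bm{\theta}}
\newcommand{\zb}{\bm{z}}
\newcommand{\PC}{\mathcal{P}_c}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tod}{\overset{\rm d}{\to}}
\newcommand{\topr}{\overset{\rm p}{\to}}

\title{A short proof of the chi-squared limit for the bias-corrected\\
empirical likelihood of the tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Nolde (2026) construct confidence intervals for the tail index of a heavy-tailed distribution from a bias-corrected empirical likelihood ratio with a chi-squared limit. We give a short, self-contained proof of this limit. The confidence set is exactly the range of a weighted least squares intercept over a convex set of weights, and one elementary inequality locates both ends of that range. No Lagrange multiplier or estimate of the nuisance parameter is needed. The proof works under a weaker rate condition than the original one. An example with rounded data shows that the exponent in our condition cannot be lowered without a further assumption.
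\end{abstract}

\section{Introduction}

The tail index measures how slowly the tail of a heavy-tailed distribution decays, and its uncertainty carries over to any extrapolation beyond the data. This paper concerns the limit theorem behind a recent confidence interval for this parameter.

Consider independent observations $X_1,\ldots,X_n$ from a distribution function $F$ whose tail is regularly varying, $1-F\in{\rm RV}_{-1/\g_0}$, with tail index $\g_0>0$. Then
\[
U(x):=F^{-1}(1-1/x)=x^{\g_0}L(x),\qquad x>1,
\]
for a slowly varying function $L$. Write $X_{n,1}\le\dots\le X_{n,n}$ for the ordered sample. All limits in $n$ are taken with $k=k_n\to\infty$ and $k/n\to0$. The estimator of \citet{Hill1975} is the average of the scaled log-spacings
\[
Y_j=j(\log X_{n,n-j+1}-\log X_{n,n-j}),\qquad j=1,\ldots,k,
\]
and \citet{Lu2002} obtain an interval for $\g_0$ by applying to these spacings the empirical likelihood (EL) for a mean \citep{Owen1988}. Both procedures have a bias caused by $L$, which is usually described by the following assumption.

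\medskip
\noindent\textbf{Condition $(R_L)$}: For some $\rho<0$ and some function $h$ tending to zero at infinity,
\[
\log\frac{L(tx)}{L(x)}\sim h(x)\,\frac{t^\rho-1}{\rho},\qquad x\to\infty,\quad\text{for each }t>1.
\]

\noindent Put $b_{n,k}=h((n+1)/(k+1))$. The regression model of \citet{Beirlant1999} and \citet{Feuerverger1999} approximates the mean of $Y_j$ by $\g_0+b_{n,k}(j/(k+1))^{-\rho}$. \citet{Liang2026} fix the exponent at a canonical value and form an EL from the normal equations of this regression, as in \citet{Owen1991}. Their main theorem says that the EL ratio for the tail index, with the slope profiled out, has a $\chi^2_1$ limit. The proof quotes an exponential representation theorem for the spacings and then follows \citet{QinLawless1994}. It expands the equations for the parameters and the Lagrange multiplier twice, with and without the constraint $\g=\g_0$, and applies Cochran's theorem to the resulting quadratic form.

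We work with the weights instead. Each weight vector determines a weighted least squares intercept, and the confidence set consists of the intercepts given by weights close to uniform. This removes the slope exactly. One deterministic inequality (Lemma~\ref{l.ball}) then does two jobs: it shows that the intercept is nearly linear in the weights, and it gives the extreme values of the linear part. The facts needed about the spacings are derived directly from R\'enyi's representation and textbook regular variation. We use no limit theorem for EL and no representation theorem for the $Y_j$.

Viewing an EL region as the image of a set of weights goes back to \citet{Owen1988,Owen1990}. The closest arguments to ours are those of \citet{Duchi2021} and \citet{Lam2019}, who expand the largest reweighted mean as the sample mean plus a multiple of the standard deviation; the first of these papers deduces chi-squared limits for smooth functionals in this way. We borrow that strategy. Lemma~\ref{l.ball} is a finite-sample form of their expansion, and an analogue for the chi-squared divergence appears in \citet{Duchi2019}. \citet{Namkoong2026} treats triangular arrays through the weights, taking convergence of the sample covariance as an assumption. For log-spacings that convergence has to be proved, and we shall see that it can fail.

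Section~\ref{s.method} gives the reformulation and states the theorems. Section~\ref{s.round} applies the method to rounded data, and Section~\ref{s.concl} concludes. The Appendix contains the proofs.

\section{Methodology}\label{s.method}

Fix $\rho_c<0$, take $k\ge2$, and set
\[
w_j=\Big(\frac{j}{k+1}\Big)^{-\rho_c},\qquad \zb_j=(1,w_j)^\top,\qquad \thb=(\g,b)^\top .
\]
Sums run over $j=1,\ldots,k$. The empirical log-likelihood of \citet{Liang2026} is
\begin{equation}\label{e.el}
\ell_E(\thb)=\sup\Big\{\sum\log p_j:\ p_j\ge0,\ \sum p_j=1,\ \sum p_j\zb_j(Y_j-\zb_j^\top\thb)=\bm0\Big\},
\end{equation}
with $\sup\emptyset=-\infty$. Its maximizer is denoted by $\widehat\thb_E=(\widehat\g_E,\widehat b_E)^\top$, and the EL ratio for the tail index is
\begin{equation}\label{e.R}
R(\g)=-2\Big[\max_{b\in\mathbb R}\ell_E(\g,b)-\max_{\thb\in(0,\infty)\times\mathbb R}\ell_E(\thb)\Big].
\end{equation}

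Only probability vectors $p$ with positive entries matter in \eqref{e.el}. For such $p$ the matrix $M(p)=\sum p_j\zb_j\zb_j^\top$ is invertible, because the $w_j$ are distinct. The last constraint in \eqref{e.el} therefore says that $\thb$ equals the weighted least squares fit
\[
\thb(p)=(\g(p),b(p))^\top:=M(p)^{-1}\sum p_j\zb_jY_j .
\]
On the positive probability vectors, define
\[
D(p)=-2\sum\log(kp_j),\qquad \PC=\{p:D(p)\le c\},\quad c>0.
\]
The function $D$ is convex and nonnegative, vanishes only at the uniform vector $p^0$, and tends to infinity at the boundary of the simplex. Hence $\PC$ is convex and compact, and
\[
\ell_E(\thb)=-k\log k-\tfrac12\min\{D(p):\thb(p)=\thb\},\qquad \min\emptyset=\infty.
\]
It follows that $\widehat\thb_E=\thb(p^0)$ is the ordinary least squares estimator. When $\widehat\g_E>0$, the second maximum in \eqref{e.R} is $-k\log k$, so $R(\g)=\min\{D(p):\g(p)=\g\}$. Since $p\mapsto\g(p)$ is continuous, we then have
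\begin{equation}\label{e.image}
\{\g:R(\g)\le c\}=\{\g(p):p\in\PC\}=[\g_-,\g_+],
\end{equation}
where $\g_-$ and $\g_+$ are the minimum and maximum of $\g(p)$ over $\PC$.

The first theorem concerns the point estimator. It implies that $\PP(\widehat\g_E>0)\to1$.

\begin{theorem}\label{t.an}
Suppose that $1-F\in{\rm RV}_{-1/\g_0}$ with $\g_0>0$, that Condition $(R_L)$ holds, and that $\sqrt k\,b_{n,k}\to0$. Then
\[
\sqrt k(\widehat\g_E-\g_0)\tod\NC(0,\sigma^2),\qquad \sigma=\frac{1-\rho_c}{|\rho_c|}\,\g_0 .
\]
\end{theorem}

Once $\widehat\g_E$ is recognized as a least squares estimator, this is a result of a familiar kind; see \citet{Beirlant2002} and \citet{Gomes2002}. A direct proof is in Appendix~\ref{sA1}. The main theorem is the following.

\begin{theorem}\label{t.lr}
In addition to the assumptions of Theorem~\ref{t.an}, suppose that either
\begin{itemize}
\item[\rm(a)] $k\,b_{n,k}=O(1)$, or
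\item[\rm(b)] $L$ is differentiable for large $x$ and $xL'(x)/L(x)\to0$ as $x\to\infty$.
\end{itemize}
Then $R(\g_0)\tod\chi^2_1$.
\end{theorem}

This is proved in Appendix~\ref{sA2}. Taking $c$ to be the $(1-\alpha)$-quantile of $\chi^2_1$ in \eqref{e.image} thus gives an interval with limiting coverage $1-\alpha$.

\begin{rmk}
The rate condition of \citet{Liang2026} is that $k^{1/2+\delta}b_{n,k}=O(1)$ for any $\delta>0$. The single case $\delta=1/2$ gives both (a) and $\sqrt k\,b_{n,k}\to0$. Theorems~\ref{t.an} and~\ref{t.lr} therefore contain their Theorems~2.1 and~2.2, with no smoothness assumption.
\end{rmk}

\begin{rmk}
One could also read their condition as referring to one fixed $\delta>0$. Theorem~\ref{t.an} covers that reading too. Theorem~\ref{t.lr} covers it for $\delta\ge1/2$, and for every $\delta>0$ under (b). Assumption (b) holds whenever $F$ has an eventually positive continuous density $f$ satisfying the von Mises condition $xf(x)/(1-F(x))\to1/\g_0$, as the Student~t and Burr distributions do. For a fixed $\delta<1/2$ and no further assumption, the chi-squared limit is false, as we show next.
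\end{rmk}

\section{Application to rounded data}\label{s.round}

Rounding is known to disturb estimators of the tail index \citep{Matsui2013}. Condition $(R_L)$ permits rounding so coarse that most of the $Y_j$ vanish. In the next example the point estimator keeps its normal limit, but the EL ratio degenerates.

\begin{proposition}\label{p.round}
Let $0<\delta<1/2$, $\rho=-1/2-\delta$ and $-\rho<\g_0<1$. Let $F$ be the distribution function of $\lceil T^{\g_0}+T^{\g_0+\rho}\rceil$, where $\PP(T>t)=1/t$ for $t\ge1$, and take $k=\lfloor\sqrt n\rfloor$. Then $1-F\in{\rm RV}_{-1/\g_0}$, Condition $(R_L)$ holds and $k^{1/2+\delta}b_{n,k}=O(1)$. However, $R(\g_0)\topr0$ for every $\rho_c<0$.
\end{proposition}

The proof is in Appendix~\ref{sA3}. Thus the factor $k$ in assumption (a) cannot be replaced by any smaller power of $k$.

\section{Conclusion}\label{s.concl}

The bias-corrected EL interval is the range of a weighted least squares intercept. Under the assumptions of Theorem~\ref{t.an} alone, it agrees to first order with an interval centred at the ordinary least squares estimate, whose width is set by an empirical variance of the weighted spacings; see \eqref{e.ends}. The chi-squared limit follows as soon as this variance converges to $\sigma^2$. Either a rate condition or smoothness of the tail ensures this. With many ties the variance can diverge, and the coverage then tends to one.

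\appendix
\section{Proofs}

Let $e_j=Y_j-\g_0$. Since $Y_j=\zb_j^\top(\g_0,0)^\top+e_j$, we have
\begin{equation}\label{e.wls}
\g(p)-\g_0=(1,0)\,M(p)^{-1}\sum p_j\zb_je_j .
\end{equation}
The entries of $M(p^0)$ are Riemann sums of bounded monotone functions, so
\begin{equation}\label{e.M}
M(p^0)=M+O(1/k),\qquad
M=\begin{pmatrix}1&\frac1{1-\rho_c}\\[2pt] \frac1{1-\rho_c}&\frac1{1-2\rho_c}\end{pmatrix},\qquad
(M^{-1})_{11}=\frac{(1-\rho_c)^2}{\rho_c^2}=\frac{\sigma^2}{\g_0^2}.
\end{equation}
The numbers $a_j=(1,0)M^{-1}\zb_j$ are uniformly bounded, and $k^{-1}\sum a_j^2\to\sigma^2/\g_0^2$ by \eqref{e.M}.

We use two classical facts, with $\rho<0$ in the second.
\begin{itemize}
\item[(F1)] Let $T_1\ge\dots\ge T_n$ be an ordered sample from the law $\PP(T>t)=1/t$, $t\ge1$. Then $E_j=j\log(T_j/T_{j+1})$, $j<n$, are independent standard exponential variables \citep{Renyi1953}.
\item[(F2)] Let $f$ be measurable, let $a$ be a positive function, and suppose that $(f(tx)-f(x))/a(x)\to(t^\rho-1)/\rho$ for all $t>0$. Then $f$ has a finite limit $f(\infty)$, and $g=f(\infty)-f$ satisfies $g\sim a/|\rho|$ and $g\in{\rm RV}_\rho$ \citep[Theorem~B.2.2]{dHF}. For any $g\in{\rm RV}_\rho$, the convergence $g(tx)/g(x)\to t^\rho$ is uniform in $t\ge1/2$ \citep[Theorem~1.5.2]{BGT}.
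\end{itemize}
Apply (F2) with $f=\pm\log L$ and $a=|h|$.\footnote{This needs $(R_L)$ for all $t>0$, and $h$ eventually of one sign. Both are automatic. Splitting $\log(L(2tx)/L(x))$ at $tx$ gives $h(tx)/h(x)\to t^\rho$ for $t>1$, hence for all $t>0$, and this extends $(R_L)$ to $t<1$. It also shows that $\exp(\operatorname{sign}h(x))$, which eventually equals the measurable function $\exp(\operatorname{sign}\log(L(2x)/L(x)))$, is slowly varying. A two-valued slowly varying function is eventually constant, by uniform convergence on $t\in[1,2]$ \citep[Theorem~1.2.1]{BGT}.}
For $r(x)=\log L(x)-\log L(\infty)$, it gives
\begin{equation}\label{e.rv}
r(tx)=h(x)\{t^\rho/\rho+o(1)\},\qquad x\to\infty,\quad\text{uniformly in }t\ge1/2.
\end{equation}

\subsection{Proof of Theorem~\ref{t.an}}\label{sA1}

The next lemma contains all that either theorem needs about the spacings.

\begin{lemma}\label{l.spac}
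Under the assumptions of Theorem~\ref{t.an},
\[
{\rm(i)}\quad\max_{j\le k}|e_j|=o_p(\sqrt k),\qquad\qquad
{\rm(ii)}\quad k^{-1/2}\sum\zb_je_j\tod\NC_2(\bm0,\g_0^2M).
\]
If {\rm(a)} or {\rm(b)} also holds, then {\rm(iii)} $k^{-1}\sum a_j^2e_j^2\topr\sigma^2$.
\end{lemma}

\begin{proof}
We may take $X_{n,n-j+1}=U(T_j)$, with $T_j$ as in (F1). Writing $r_j=r(T_j)$, we get
\[
e_j=\g_0(E_j-1)+d_j,\qquad d_j=j(r_j-r_{j+1}).
\]
With $\g_0(E_j-1)$ in place of $e_j$, the three claims follow from $\max_{j\le k}E_j=O_p(\log k)$, Lyapunov's central limit theorem and Chebyshev's inequality, respectively. It remains to show that the $d_j$ are negligible.

Let $m=(n+1)/(k+1)$. The uniform order statistic $1/T_{k+1}$ has mean $1/m$ and variance at most $1/(km^2)$, so $T_{k+1}/m\topr1$. We may thus work on the event $T_{k+1}\ge m/2$, where \eqref{e.rv} gives
\begin{equation}\label{e.rj}
r_j=b_{n,k}\{(T_j/m)^\rho/\rho+o(1)\}\qquad\text{uniformly in }j\le k+1.
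\end{equation}
Hence $r^*:=\max_{j\le k+1}|r_j|=O(|b_{n,k}|)$ and $|d_j|\le2kr^*=o(\sqrt k)$, which proves (i).

For any $0=q_0\le q_1\le\dots\le q_k\le k$, summation by parts gives
\[
\Big|\sum q_j(r_j-r_{j+1})\Big|=\Big|\sum(q_j-q_{j-1})(r_j-r_{k+1})\Big|\le2kr^*.
\]
The choices $q_j=j$ and $q_j=jw_j$ show that $\sum\zb_jd_j=o(\sqrt k)$, which proves (ii).

For (iii), apply the mean value theorem on the logarithmic scale. Under (a), \eqref{e.rj} gives $|d_j|\le2^{-\rho}|b_{n,k}|E_j+o(k|b_{n,k}|)$. Under (b), $|d_j|\le E_j\sup_{x\ge m/2}|xL'(x)/L(x)|$. In both cases $|d_j|\le o(1)(1+E_j)$ uniformly in $j$. So $\sum d_j^2=o_p(k)$, and (iii) follows from the triangle inequality in $\mathbb R^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.an}]
Put $p=p^0$ in \eqref{e.wls}, and apply \eqref{e.M} and Lemma~\ref{l.spac}(ii). The limit is centred normal with variance $\g_0^2(M^{-1})_{11}=\sigma^2$.
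\end{proof}

\subsection{Proof of Theorem~\ref{t.lr}}\label{sA2}

\begin{lemma}\label{l.ball}
For real numbers $\xi_1,\ldots,\xi_k$ with mean $\bar\xi$, let $s=\{k^{-1}\sum(\xi_j-\bar\xi)^2\}^{1/2}$ and $\Delta=\max_j|\xi_j-\bar\xi|$. Then, for every $c>0$,
\[
\Big|\max_{p\in\PC}\sum p_j\xi_j-\bar\xi-s\sqrt{c/k}\,\Big|\le\frac{c\Delta}{k}.
\]
\end{lemma}

\begin{proof}
We may assume that $\bar\xi=0$ and, by scaling, that $\sum\xi_j^2=1$; the case $s=0$ is trivial. Write $kp_j=1+u_j$, so that $\sum u_j=0$ and
\[
D(p)=\sum\phi(u_j),\qquad \phi(u)=2\{u-\log(1+u)\}.
\]
We must show that the maximum of $\sum u_j\xi_j$ over $\PC$ lies within $c\Delta$ of $\sqrt c$. By Taylor's formula, $\phi(u)=u^2/(1+\eta)^2$ for some $\eta$ between $0$ and $u$.

For the upper bound we use an inequality familiar from sub-gamma tail bounds \citep[cf.][Section~2.4]{BLM}:
\[
|u|\le\sqrt{\phi(u)}+\phi(u)/2,\qquad u>-1.
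\]
For $u\le0$ it holds because $\phi(u)\ge u^2$. For $u>0$, put $y=\log(1+u)$; then $u=y+\phi(u)/2$ and $\phi(u)=2(e^y-1-y)\ge y^2$. By the Cauchy--Schwarz inequality, every $p\in\PC$ therefore satisfies $\sum u_j\xi_j\le\sqrt c+c\Delta/2$.

For the lower bound, take $u_j=\sqrt c\,\xi_j/(1+\sqrt c\,\Delta)$. Then $\sum u_j=0$, $|u_j|<1$ and $\phi(u_j)\le u_j^2/(1-|u_j|)^2\le c\,\xi_j^2$. The corresponding $p$ thus lies in $\PC$, and $\sum u_j\xi_j=\sqrt c/(1+\sqrt c\,\Delta)\ge\sqrt c-c\Delta$.
\end{proof}

Replacing $\xi_j$ by $-\xi_j$ gives the matching statement for the minimum. Since $s\le\Delta\le2\max_j|\xi_j|$, we have in particular
\begin{equation}\label{e.crude}
\Big|\sum p_j\xi_j-\bar\xi\,\Big|\le2(\sqrt c+c)\,k^{-1/2}\max_j|\xi_j|,\qquad p\in\PC.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t.lr}]
Fix $c>0$. Apply \eqref{e.crude} to the entries of $\zb_j\zb_j^\top$ and of $\zb_je_j$. By \eqref{e.M} and Lemma~\ref{l.spac}(i),(ii),
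\[
M(p)=M+O(k^{-1/2}),\qquad \sum p_j\zb_je_j=o_p(1),
\]
uniformly in $p\in\PC$. Replacing $M(p)^{-1}$ by $M^{-1}$ in \eqref{e.wls} therefore gives, again uniformly,
\[
\g(p)-\g_0=\sum p_j\xi_j+o_p(k^{-1/2}),\qquad \xi_j:=a_je_j .
\]
For these $\xi_j$ we have $\Delta=o_p(\sqrt k)$ by Lemma~\ref{l.spac}(i), so Lemma~\ref{l.ball} yields
\begin{equation}\label{e.ends}
\sqrt k(\g_\pm-\g_0)=\sqrt k\,\bar\xi\pm s\sqrt c+o_p(1).
\end{equation}
By \eqref{e.image} and $\PP(\widehat\g_E>0)\to1$, it follows that
\begin{equation}\label{e.cover}
\PP(R(\g_0)\le c)=\PP(\g_-\le\g_0\le\g_+)+o(1)
=\PP\big(|\sqrt k\,\bar\xi|\le s\sqrt c+o_p(1)\big)+o(1).
\end{equation}
Lemma~\ref{l.spac}(ii) gives $\sqrt k\,\bar\xi\tod\NC(0,\sigma^2)$. Neither (a) nor (b) has been used so far. Under either of them, $s^2=k^{-1}\sum a_j^2e_j^2-\bar\xi^{\,2}\topr\sigma^2$ by Lemma~\ref{l.spac}(iii). The right side of \eqref{e.cover} then tends to $\PP(\chi_1^2\le c)$.
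\end{proof}

\subsection{Proof of Proposition~\ref{p.round}}\label{sA3}

\begin{proof}
The function $\lceil x^{\g_0}+x^{\g_0+\rho}\rceil$ is nondecreasing and left-continuous, so it equals $U(x)$. Hence $1-F(x)\sim x^{-1/\g_0}$ and $L(x)=1+x^\rho+O(x^{-\g_0})$. As $\g_0>-\rho$, we have $\log L(x)\sim x^\rho$, and $(R_L)$ holds with $h(x)=\rho x^\rho$. Since $n/k\sim k$, we get $b_{n,k}\sim\rho k^{-1/2-\delta}$. The assumptions of Theorem~\ref{t.an} are thus met, so \eqref{e.cover} holds with $\sqrt k\,\bar\xi=O_p(1)$. It suffices to prove that $s\topr\infty$.

Let $J$ be the number of $j\le k$ with $Y_j\ne0$. Fix $\varepsilon\in(0,1)$ and put $i=\lceil\varepsilon k\rceil$. The observations are positive integers, so at most $X_{n,n-i}$ of the spacings with $j>i$ are nonzero. As in the proof of Lemma~\ref{l.spac}, $T_{i+1}=O_p(n/i)=O_p(k)$. Therefore
\[
J\le i+U(T_{i+1})=\varepsilon k+O_p(k^{\g_0}).
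\]
Since $\g_0<1$ and $\varepsilon$ is arbitrary, $J/k\topr0$.

By \eqref{e.M}, $k^{-1}\sum a_j\to(1,0)M^{-1}M(1,0)^\top=1$. The Cauchy--Schwarz inequality over the nonzero terms now gives
\[
\frac Jk\cdot\frac1k\sum a_j^2Y_j^2\ \ge\ \Big(\frac1k\sum a_jY_j\Big)^2
=\Big(\bar\xi+\frac{\g_0}{k}\sum a_j\Big)^2\topr\g_0^2 .
\]
Hence $k^{-1}\sum a_j^2Y_j^2\topr\infty$. The differences $a_jY_j-\xi_j=\g_0a_j$ are bounded and $\bar\xi\topr0$, so $s\topr\infty$.
\end{proof}

\end{document}
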